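# An Elementary Analysis of Centered Kernel Semi-Supervised Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Mai & Couillet, 2018) gives the class-wise means and variances of the scores produced by centered kernel regularization on a large dimensional Gaussian mixture. Its proof combines a rank-four resolvent expansion with four deterministic equivalents. This article gives a short, complete proof that uses neither, and does not need the Marčenko–Pastur law. Splitting the scores into class averages and a residual reduces the problem to two scalar equations and a geometric series. The argument also proves the classification rate conjectured in that work. It shows that the printed theorem needs two corrections: a sign, and the exclusion of one value of the regularization parameter.

## 1. Introduction

Graph-based semi-supervised learning propagates a few known labels to unlabelled data through a matrix of similarities. In large dimensions, the usual Laplacian methods gain almost nothing from the unlabelled data. As a remedy, (Mai & Couillet, 2018) proposes to center the similarity matrix, and supports this proposal with a theorem on the empirical mean and variance of the scores in each class.

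The existing analyses of this method, reviewed in Subsection 2.2, use general random matrix machinery. We use instead the rotational symmetry of the model. The class averages of Gaussian data are independent of the deviations from those averages, and the deviations can be rotated freely. As a result, one small linear system determines both the means and the variances. The only spectral estimate we import is the standard bound on the extreme singular values of a Gaussian matrix.

Section 2 presents the model, earlier work and our tools. Section 3 derives an exact reduced system for the scores. Section 4 states the results, whose proofs are completed in the supplementary material.

## 2. Background

### 2.1. Problem setup

The columns of $X\in\mathbb R^{p\times n}$ are independent, with law $\mathcal N(\mu_i,I_p)$ in class $\mathcal C_i$, $i=1,2$. Class $\mathcal C_i$ has $n_i$ elements, of which $n_{li}$ are labelled and $n_{ui}$ are unlabelled. The indices of the latter form the set $\mathcal U_i$. Write $n_u,n_l$ for the totals, $\mu=\mu_1-\mu_2$, $c_0=p/n$, and $c_\bullet=n_\bullet/n$ for each of the counts.

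The label vector $y_l$ equals $s_i$ on $\mathcal C_i$. With $P=I_n-\frac1n1_n1_n^{\mathsf T}$ and $K=\frac1nPX^{\mathsf T}XP$, the unlabelled scores are

$$f_u=(\alpha I_{n_u}-K_{uu})^{-1}K_{ul}\,y_l,\tag{1}$$

where $\alpha\neq0$ is fixed. The inverse exists almost surely, since its determinant is a polynomial in $X$ that is nonzero at $X=0$.

We work in the regime of (Mai & Couillet, 2018):

- $c_0$ is bounded, and $c_0,c_u,c_1,c_2$ are bounded away from zero;
- $c_{ui}=c_uc_i+o(1)$ and $c_{li}=c_lc_i+o(1)$;
- the labels $s_i$ are bounded and balanced, in the sense that $c_l(c_1s_1+c_2s_2)\to0$.

The last condition covers both normalizations used there, $s_1n_1+s_2n_2=0$ and $1_{n_l}^{\mathsf T}y_l=0$. The ratios need not converge, $c_l$ may tend to zero, and $\|\mu\|$ need not be bounded.

### 2.2. Resolvent-based analyses

The proof sketched in (Mai & Couillet, 2018) writes the centered Gram matrix of the unlabelled data as a Wishart matrix plus a rank-four term built from the same noise. Woodbury's identity, a $4\times4$ inversion and two deterministic equivalents give the means. For the variances, the expansion is inserted twice around a class indicator, which calls for two further equivalents for products of resolvents (Benaych-Georges & Couillet, 2016). The final calculations are omitted there.

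Later works broaden the model. Nonlinear kernels and general covariances are treated by a leave-one-out analysis in (Mai & Couillet, 2021), for $\alpha>\|K_{uu}\|$. Related classifiers on concentrated random vectors are studied in (Feofanov et al., 2023; Léger & Couillet, 2024) through random matrix fixed point equations. These works obtain Gaussian limits for individual scores. Their generality is beyond our argument, which is specific to the model of Subsection 2.1.

### 2.3. Gaussian tools

Let $G\in\mathbb R^{p\times N}$ have i.i.d. $\mathcal N(0,1/n)$ entries. We use three classical facts.

**(F1)** For $0<\varepsilon<1$, $\ \mathbb P(|\chi^2_m-m|>\varepsilon m)\le2e^{-m\varepsilon^2/8}$.

**(F2)** With probability at least $1-2e^{-n\varepsilon^2/2}$, the $\min(p,N)$ singular values of $G$ lie between $|\sqrt{p/n}-\sqrt{N/n}|-\varepsilon$ and $\sqrt{p/n}+\sqrt{N/n}+\varepsilon$ (Davidson & Szarek, 2001, Theorem II.13).

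**(F3)** For a fixed unit vector $z$, there are orthogonal matrices $U,U'$, depending on $G$, such that $U^{\mathsf T}z=(1,0,\dots,0)^{\mathsf T}$ and $B=U^{\mathsf T}GU'$ is lower bidiagonal with nonnegative entries satisfying

$$nB_{kk}^2\sim\chi^2_{N-k+1},\qquad nB_{k+1,k}^2\sim\chi^2_{p-k}\qquad(k<\min(p,N)).$$

To see (F3), take $z$ as the first basis vector. Rotate the columns so that the first row has a single nonzero entry, then rotate rows $2,\dots,p$ to do the same to the rest of the first column. The remaining block is again Gaussian, and the step can be repeated.

This bidiagonal model is that of (Silverstein, 1985; Dumitriu & Edelman, 2002). It is applied to spiked matrices in (Bloemendal & Virág, 2013) and, closest to our use, to random linear systems in (Deift & Trogdon, 2019).

For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant almost surely, and in Euclidean norm for vectors. All the tail bounds we use are summable in $n$, so the Borel–Cantelli lemma applies however the data for different $n$ are coupled.

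## 3. Method and motivation

### 3.1. Class-wise decomposition

We regard vectors indexed by unlabelled or labelled data as vectors of $\mathbb R^n$, padded with zeros. Let $v$ equal $c_2$ on $\mathcal C_1$ and $-c_1$ on $\mathcal C_2$, and let $v_u$ be its unlabelled part. Then

$$K=Z^{\mathsf T}Z,\qquad Z=\frac{XP}{\sqrt n}=\frac{\mu v^{\mathsf T}+WP}{\sqrt n},$$

where $W$ has i.i.d. standard Gaussian entries.

Choose an orthonormal basis $[e_1\ e_2\ V]$ of $\mathbb R^{n_u}$ as follows. The vectors $e_1=v_u/\|v_u\|$ and $e_2$ span the vectors that are constant on each $\mathcal U_i$. In $V=[V_1\ V_2]$, the columns of $V_i$ span the zero-sum vectors supported on $\mathcal U_i$. Set also

$$e_0=\frac{y_l}{\sqrt n}-\kappa e_1,\qquad\kappa=\frac{v^{\mathsf T}y_l}{\sqrt n\,\|v_u\|},$$

so that $e_0$, like $e_2$, is orthogonal to $v$. Define

$$z_k=Ze_k\quad(k=0,1,2),\qquad G=ZV.$$

Since $PV=V$ and $v^{\mathsf T}V=0$, the matrix $G=WV/\sqrt n$ has i.i.d. $\mathcal N(0,1/n)$ entries and $N=n_u-2$ columns. Since $V^{\mathsf T}Pe_k=0$, **the matrix $G$ is independent of $(z_0,z_1,z_2)$**.

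Now write the scores in this basis as

$$\frac{f_u}{\sqrt n}=(t_1-\kappa)e_1+t_2e_2+V\xi,\tag{2}$$

and put $w=z_0+t_1z_1+t_2z_2$. Equation (1) says that $f_u/\sqrt n$ is the unlabelled part of $Z^{\mathsf T}\beta$, where

$$\alpha\beta=Z(f_u+y_l)/\sqrt n=w+G\xi.$$

In coordinates, this reads $t_1-\kappa=z_1^{\mathsf T}\beta$, $t_2=z_2^{\mathsf T}\beta$ and $\xi=G^{\mathsf T}\beta$. The last equation gives $\beta=Qw$ with $Q=(\alpha I_p-GG^{\mathsf T})^{-1}$, which also exists almost surely. Hence (1) is equivalent to

$$t_1-\kappa=z_1^{\mathsf T}Qw,\qquad t_2=z_2^{\mathsf T}Qw,\qquad\xi=G^{\mathsf T}Qw.\tag{3}$$

### 3.2. Motivation

In (3), the resolvent acts only on combinations of three vectors independent of it. Between such vectors it behaves as a scalar, and the first two equations decouple. This replaces the rank-four expansion.

Moreover, the direction of $\xi$ is uniformly distributed, so $\|\xi\|^2$ is shared between the classes in proportion to their sizes. No class indicator has to be placed between two resolvents. This removes the longest step of the original proof.

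## 4. Theoretical support

### 4.1. Main results

Let $\alpha_\pm=(\sqrt{c_u}\pm\sqrt{c_0})^2$ and $\rho=c_uc_1c_2\|\mu\|^2$. For $\alpha\notin[\alpha_-,\alpha_+]$, define

$$\delta=-\frac12+\frac{c_u-c_0+\operatorname{sign}(\alpha-\alpha_+)\sqrt{(\alpha-\alpha_-)(\alpha-\alpha_+)}}{2\alpha},\qquad\Delta=1+\frac{\rho}{c_0}\,\frac{\delta}{1+\delta}.$$

**Theorem 1 (Asymptotic mean and variance; Mai & Couillet, 2018).** *Let $\alpha\ne0$, and suppose that $\operatorname{dist}(\alpha,[\alpha_-,\alpha_+])$, $|\Delta|$ and $|1+c_l\delta|$ are bounded away from zero. Then, for $i=1,2$,*

$$\frac1{n_{ui}}\sum_{j\in\mathcal U_i}[f_u]_j-m_i\xrightarrow{\rm a.s.}0,\qquad\frac1{n_{ui}}\sum_{j\in\mathcal U_i}\big([f_u]_j-m_i\big)^2-\sigma_i^2\xrightarrow{\rm a.s.}0,$$

*where*

$$m_i=-\frac{c_l}{c_u}s_i\Big(1-\frac1\Delta\Big),$$

$$\sigma_i^2=\frac{s_i^2\,\delta^2}{c_0(1+\delta)^2-c_u\delta^2}\left[\frac{c_l^2c_i^2\|\mu\|^2}{c_0\,\Delta^2}\Big(1+\frac{\rho}{c_0}\frac{\delta^2}{(1+\delta)^2}\Big)+\frac{c_lc_i}{1-c_i}\right].$$

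These are the formulas of the original theorem. They hold on both sides of $[\alpha_-,\alpha_+]$, including where $\alpha I_{n_u}-K_{uu}$ is indefinite. The next two remarks account for the differences from the printed statement.

**Remark 1 (The choice of root).** Put $a=\sqrt{c_u}$ and $b=\sqrt{c_0}$. Since $|\alpha-a^2-b^2|>2ab$, there is a unique $r\in(-1,1)$ such that

$$\alpha=(a+br)(a+b/r),\tag{4}$$

namely $2abr=\alpha-c_0-c_u-\operatorname{sign}(\alpha-\alpha_+)\sqrt{(\alpha-\alpha_-)(\alpha-\alpha_+)}$. Comparing with the definition of $\delta$ gives $\alpha\delta=-br(a+b/r)$, that is,

$$\delta=-\frac{br}{a+br},\qquad r=-\frac ab\,\frac{\delta}{1+\delta}.\tag{5}$$

Under our assumptions, $|r|$ is bounded away from $0$ and $1$. By (4) and (5), $|a+br|$, $|\delta|$ and $|1+\delta|$ are then bounded away from $0$ and $\infty$.

The printed statement has $\operatorname{sign}(\alpha)$ in place of $\operatorname{sign}(\alpha-\alpha_+)$. The two differ only for $0<\alpha<\alpha_-$. There the printed sign exchanges $r$ and $1/r$, which makes the variance formula negative. Our $\delta$ is the root that increases with $\alpha$, as specified in the original proof.

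**Remark 2 (Excluded values).** At $\alpha=\alpha_\pm$ and at $\Delta=0$, a denominator in the formulas vanishes, so any version of the theorem must stay away from these values. The condition on $1+c_l\delta$ is absent from the printed statement. It holds automatically if $\alpha>\alpha_+$ (then $-1<\delta<0$) or if $\alpha<0$ (then $\delta>0$). By (5), $1+c_l\delta$ vanishes exactly when $r=-1/(ab)$, that is, when

$$c_0c_u>1\quad\text{and}\quad\alpha=c_l(c_0-1).$$

The following example shows that this exclusion cannot be dropped.

**Proposition 1 (Failure at the exceptional value).** *Let $n_{ui}=n_{li}=n/4$, $p=8n$, $\mu=0$, $s_2=-s_1=1$ and $\alpha=7/2$, so that $0<\alpha<\alpha_-=9/2$ and $m_1=m_2=0$. Then the average of the entries of $f_u$ does not tend to zero, even in probability.*

### 4.2. Asymptotic performance

The symmetry used for the variances also determines the empirical distribution of the scores. Let $\Phi$ be the standard Gaussian distribution function.

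**Corollary 1 (Classification rate).** *Under the assumptions of Theorem 1, if $\sigma_i$ is bounded away from zero, then*

$$\sup_{x\in\mathbb R}\left|\frac{|\{j\in\mathcal U_i:[f_u]_j<x\}|}{n_{ui}}-\Phi\Big(\frac{x-m_i}{\sigma_i}\Big)\right|\xrightarrow{\rm a.s.}0.$$

The case $x=0$ is Claim 1 of (Mai & Couillet, 2018), which is stated there without proof. The expression $\Phi(m_1/\sigma_1)$ in that claim should read $\Phi(-m_1/\sigma_1)$.

## 5. Conclusion

Once the class averages are separated from the within-class noise, each denominator in Theorem 1 has a simple origin. The factor $\Delta$ comes from the equation for the class contrast, and $c_0(1+\delta)^2-c_u\delta^2$ comes from summing a geometric series. The equation for the overall average contributes the factor $1+c_l\delta$, which is absent from the limits but must not vanish. The fluctuations of the scores near these singular values could be studied from the same exact system (3).

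---

# Supplementary material

Sections A–C prove Theorem 1, starting from the system (3). Section D proves the two additional statements.

## A. A geometric solution

Limits of the following kind are well known (see, e.g., Bai et al., 2007). In the Gaussian case they have a direct proof.

**Lemma 1.** *Let $G\in\mathbb R^{p\times N}$ have i.i.d. $\mathcal N(0,1/n)$ entries, with $N=n_u+O(1)$. Let $Q=(\alpha I_p-GG^{\mathsf T})^{-1}$, with $\alpha\neq0$ bounded away from $[\alpha_-,\alpha_+]$. If $(z,z')$ is independent of $G$, then*

$$z^{\mathsf T}Qz'=-\frac{\delta}{c_0}\,z^{\mathsf T}z'+o(\|z\|\|z'\|),\qquad(G^{\mathsf T}Qz)^{\mathsf T}(G^{\mathsf T}Qz')=\eta\,z^{\mathsf T}z'+o(\|z\|\|z'\|),$$

*where, by (5),*

$$\eta=\frac{r^2}{c_0(1-r^2)}=\frac{c_u}{c_0}\,\frac{\delta^2}{c_0(1+\delta)^2-c_u\delta^2}.$$

*Proof.* By (F2), $\|G\|$ and $\|Q\|$ are $O(1)$. By homogeneity and polarization, it suffices to treat $z=z'$ of unit norm. Condition on $z$. Both forms are unchanged by $(G,z)\mapsto(U^{\mathsf T}GU',U^{\mathsf T}z)$, so by (F3) we may take $G=B$ and $z=(1,0,\dots,0)^{\mathsf T}$.

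By (F1) and a union bound, $B_{kk}=a+o(1)$ and $B_{k+1,k}=b+o(1)$ uniformly in $k\le\sqrt n$. Let $\omega_m=(1,r,\dots,r^{m-1})^{\mathsf T}$. Its part beyond coordinate $\sqrt n$ has norm $O(|r|^{\sqrt n})$, and $\|B\|=O(1)$. Multiplying out therefore gives

$$B^{\mathsf T}\omega_p=(a+br)\,\omega_N+o(1),\qquad B\omega_N=\Big(a+\frac br\Big)\omega_p-\frac br\,z+o(1).\tag{6}$$

The term in $z$ appears because the first row of $B$ has no subdiagonal entry. By (4) and (5),

$$(\alpha I_p-BB^{\mathsf T})\,\omega_p=\frac{b(a+br)}{r}\,z+o(1)=-\frac{c_0}{\delta}\,z+o(1).$$

Applying the bounded matrix $Q$, and then (6) again, we obtain

$$Qz=-\frac\delta{c_0}\,\omega_p+o(1),\qquad B^{\mathsf T}Qz=\frac rb\,\omega_N+o(1).$$

The lemma follows from $z^{\mathsf T}\omega_p=1$ and $\|\omega_N\|^2=(1-r^2)^{-1}+o(1)$. ∎

## B. Limiting means

**Inner products.** The assumptions of Subsection 2.1 give $1_n^{\mathsf T}v_u=o(n)$ and $1_n^{\mathsf T}y_l=o(n)$. Up to $o(1)$, they also give

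$$\frac{\|v_u\|^2}n=c_uc_1c_2,\qquad\frac{v^{\mathsf T}y_l}n=c_lc_1s_1=-c_lc_2s_2,\qquad\tau^2:=\frac{\|y_l\|^2}n=\frac{s_i^2c_lc_i}{1-c_i}.\tag{7}$$

In particular, $\kappa$ is bounded, and $1_n^{\mathsf T}e_0$ and $1_n^{\mathsf T}e_1$ are $o(\sqrt n)$. Since $(1_n^{\mathsf T}e_1)^2+(1_n^{\mathsf T}e_2)^2=n_u$, we get $e_2^{\mathsf T}Pe_2=c_l+o(1)$, while $e_j^{\mathsf T}Pe_k=e_j^{\mathsf T}e_k+o(1)$ for all other pairs.

Each $z_k$ has noise part $WPe_k/\sqrt n$, and only $z_1$ has a nonzero mean, equal to $\mu\|v_u\|/\sqrt n$. By (F1) and polarization, the noise parts have inner products $c_0e_j^{\mathsf T}Pe_k+o(1)$. Their inner products with $\mu$ are centered Gaussians of variance $O(\|\mu\|^2/n)$, hence $o(\|\mu\|)$. With $L_1=L=\sqrt{1+\rho}$ and $L_0=L_2=1$, we thus have

$$z_j^{\mathsf T}z_k=\Gamma_{jk}+o(L_jL_k),\qquad(\Gamma_{jk})_{j,k=0}^2=\begin{bmatrix}c_0(\tau^2+\kappa^2)&-c_0\kappa&0\\-c_0\kappa&c_0+\rho&0\\0&0&c_0c_l\end{bmatrix}.\tag{8}$$

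The factor $L$ matters only when $\|\mu\|$ is unbounded.

**Solving the system.** Let $M=1+L|t_1|+|t_2|$. Expand $w=z_0+t_1z_1+t_2z_2$ in (3) and apply Lemma 1 to the pairs $(z_j,z_k)$. This requires no independence between $(t_1,t_2)$ and $G$. By (8),

$$t_1-\kappa=\delta\kappa-\delta\Big(1+\frac\rho{c_0}\Big)t_1+o(LM),\qquad t_2=-c_l\delta\,t_2+o(M).$$

Dividing the first equation by $1+\delta$ and rearranging,

$$\Delta\,t_1=\kappa+o(LM),\qquad(1+c_l\delta)\,t_2=o(M).$$

Now $|\Delta|$ is bounded away from zero and $|\Delta-1|=\rho|r|/(ab)$, so $L^2=O(|\Delta|)$. Hence $Lt_1=L\kappa/\Delta+o(M)$ and $t_2=o(M)$. It follows that $M\le O(1)+o(M)$, so $M=O(1)$ and

$$t_1=\frac\kappa\Delta+o(1/L),\qquad t_2=o(1).\tag{9}$$

**Class averages.** In (2), the vector $V\xi$ sums to zero on each $\mathcal U_i$. The vectors $\sqrt n\,e_1$ and $\sqrt n\,e_2$ are constant on $\mathcal U_i$, with entries at most $c_{ui}^{-1/2}=O(1)$ in absolute value. By (7), the vector $\sqrt n\,\kappa e_1=(v^{\mathsf T}y_l)\,v_u/\|v_u\|^2$ equals $s_ic_l/c_u+o(1)$ on $\mathcal U_i$. By (9), the average of $f_u$ over $\mathcal U_i$ is therefore

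$$\hat m_i=\Big(\frac1\Delta-1\Big)\frac{c_l}{c_u}s_i+o(1)=m_i+o(1).$$

## C. Limiting variances

**Norm of the residual.** Expand $w$ in $\xi=G^{\mathsf T}Qw$ in the same way. The second part of Lemma 1, with (8) and (9), gives

$$\begin{aligned}\|\xi\|^2&=\eta\big[\rho t_1^2+c_0(t_1-\kappa)^2+c_0\tau^2\big]+o(1)\\&=\eta\left[\frac{\kappa^2\rho}{\Delta^2}\Big(1+\frac\rho{c_0}\frac{\delta^2}{(1+\delta)^2}\Big)+c_0\tau^2\right]+o(1).\end{aligned}$$

By (7), $\kappa^2=s_i^2c_l^2c_i^2/(c_uc_1c_2)+o(1)$, and its coefficient above is bounded because $L^2=O(|\Delta|)$. Substituting the values of $\kappa^2$, $\tau^2$ and $\eta$ yields

$$\|\xi\|^2=c_u\sigma_i^2+o(1)\qquad(i=1,2),\tag{10}$$

with $\sigma_i$ bounded.

**Sharing between the classes.** Let $R$ be a fixed orthogonal matrix. Replacing $G$ by $GR$ preserves the law of $(G,z_0,z_1,z_2)$ and leaves $Q$ unchanged. It turns the unique solution $(t_1,t_2,\xi)$ of (3) into $(t_1,t_2,R^{\mathsf T}\xi)$. The law of $\xi$ is therefore rotation invariant.

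Split $\xi=(\xi_1,\xi_2)$ according to $V=[V_1\ V_2]$. Given $\xi\ne0$, the ratio $\|\xi_i\|^2/\|\xi\|^2$ has the same law as for a standard Gaussian vector with blocks of sizes $n_{u1}-1$ and $n_{u2}-1$. By (F1), $\|\xi_i\|^2=(c_i+o(1))\|\xi\|^2$. Using (2) and (10), we conclude that

$$\frac1{n_{ui}}\sum_{j\in\mathcal U_i}\big([f_u]_j-m_i\big)^2=(\hat m_i-m_i)^2+\frac{\|\xi_i\|^2}{c_{ui}}=\sigma_i^2+o(1).$$

This proves Theorem 1. ∎

## D. Additional results

**Proof of Corollary 1.** As $\xi$ is rotation invariant, on an enlarged probability space we can write $\xi=\|\xi\|\,V^{\mathsf T}g/\|V^{\mathsf T}g\|$ with $g\sim\mathcal N(0,I_{n_u})$. The vector $VV^{\mathsf T}g$ is $g$ minus its class averages, which are $o(1)$. Also $\|V^{\mathsf T}g\|^2/n=c_u+o(1)$ by (F1). So (2) and (10) give

$$[f_u]_j=m_i+o(1)+(\sigma_i+o(1))\,g_j\qquad(j\in\mathcal U_i),$$

with error terms that do not depend on $j$. The empirical distribution function of $(g_j)_{j\in\mathcal U_i}$ is uniformly within $\varepsilon$ of $\Phi$ with probability at least $1-2e^{-2n_{ui}\varepsilon^2}$ (Massart, 1990). The Borel–Cantelli lemma finishes the proof. ∎

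**Proof of Proposition 1.** Here $r=-1/2$ and $-\delta/c_0=1/4$. Take $e_2=1_{n_u}/\sqrt{n_u}$, so that the average score is $\sqrt2\,t_2$.

Since $\mu=0$ and $Pe_1=e_1$, we may append $e_1$ to $V$. Then $G$ is a Gaussian matrix with $n_u-1$ columns. The vectors $y_l$, $Pe_2$ and the columns of $V$ are mutually orthogonal. Hence $h=Zy_l/\sqrt n$, $z_2$ and $G$ are independent, and both $h$ and $z_2$ have law $\mathcal N(0,\frac1{2n}I_p)$. The elimination leading to (3) now gives

$$(1-z_2^{\mathsf T}Qz_2)\,t_2=z_2^{\mathsf T}Qh.\tag{11}$$

In the proof of Lemma 1, the mean and variance of a chi-square variable show that $\mathbb E(B_{kk}-a)^2$ and $\mathbb E(B_{k+1,k}-b)^2$ are $O(1/n)$, uniformly in $k\le\sqrt n$. Summing against the weights $r^{2k}$, the errors in (6), and hence in the lemma, are $O_P(n^{-1/2})$. As $\|z_2\|^2=4+O_P(n^{-1/2})$, we obtain

$$1-z_2^{\mathsf T}Qz_2=O_P(n^{-1/2}).$$

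If $t_2\to0$ in probability, then (11) forces $\sqrt n\,z_2^{\mathsf T}Qh\to0$ in probability. But given $(G,z_2)$, this variable is a centered Gaussian of variance $\|Qz_2\|^2/2$, and

$$\|Qz_2\|\ge\frac{|z_2^{\mathsf T}Qz_2|}{\|z_2\|}\longrightarrow\frac12.$$

This is a contradiction. ∎
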